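# The sharp threshold in exponential bounds for regularized Hotelling's $T_n^2$ statistic in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the penalized Hotelling's statistic of $n$ i.i.d. centered vectors in dimension $q\ge n$, assuming only that the eigenvalues of their covariance matrix are at most $\kappa$. For a fixed penalty $\rho>0$, we prove that the statistic has a sub-Gaussian tail, on the scale $\sqrt n$, above an explicit threshold. The constant is large but depends only on $\kappa/\rho$. The uniform distribution on the vertices of a regular simplex attains the threshold: it maximizes the expectation of the statistic over this class, up to an additive term depending only on $\kappa/\rho$. When $q/n$ has a finite limit, the threshold is governed by a Poisson law instead of the Marchenko–Pastur law, and the scale $\sqrt n$ is optimal. The same example shows that the recentered bound of Issouani, Bertail and Gautherat does not extend to non-symmetric distributions.

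*Keywords:* continued fractions, exponential bounds, extremal distribution, high dimension, Hotelling statistics, self-normalization

## 1. Introduction

Hotelling's statistic is not defined when the dimension $q$ exceeds the sample size $n$. A standard remedy is to add a multiple of the identity to the sample covariance matrix. Chen et al. (2011) [3] found the limiting distribution of the resulting statistic for Gaussian data, and Li et al. (2020) [11] did so for a class of sub-Gaussian models. Issouani, Bertail and Gautherat (2024) [7] proposed finite sample bounds that require neither symmetry nor exponential moments. We determine the lowest level at which such a bound can start, when the covariance enters only through a bound on its largest eigenvalue.

Let $Z,Z_1,\dots,Z_n$ be i.i.d. in $\mathbb R^q$. For $\kappa>0$, let $\mathcal P(q,\kappa)$ be the class of distributions such that
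$$\mathbb EZ=0,\qquad S^2=\mathbb E(ZZ')\preceq\kappa I_q .$$
Put $\bar Z_n=n^{-1}\sum_iZ_i$ and $S_n^2=n^{-1}\sum_iZ_iZ_i'$. For $\rho>0$, the penalized Hotelling's statistic is
$$T_n^2(\rho)=n\bar Z_n'(S_n^2+\rho I_q)^{-1}\bar Z_n .$$
The regularized statistic $T_n^2(\rho_1,\rho_2)$ of [7] equals $T_n^2(\rho_1/\rho_2)/\rho_2$, so one parameter is enough. We write $\|\cdot\|$ for the Euclidean norm and set
$$\lambda=\frac{n\rho}{\kappa},\qquad a=1+\frac\kappa\rho .$$

Our threshold is
$$\tau_n(q)=n+\lambda-\left(\mathbb E\,\frac1{\lambda+(q+1)B}\right)^{-1},\qquad B\sim\mathrm{Bin}\Big(n,\frac1{q+1}\Big).\tag{1}$$
For $q\ge n$ and every distribution in $\mathcal P(q,\kappa)$, we show that
$$\mathbb P\big(T_n^2(\rho)\ge\tau_n(q)+1+C(a)\sqrt{nt}\big)\le e^{-t}.$$
For the regular simplex, $\mathbb ET_n^2(\rho)$ is within $a^2/4$ of $\tau_n(q)$.

The example is easy to analyze. The difficulty is to show that no other distribution is substantially worse, since we have no control on the fluctuations of $\|Z\|$ or on any moment of order above 2.

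Section 2 reviews the known bounds, then states the upper bound and the matching example. Section 3 allows the penalty to depend on the data. All proofs are in Section 4.

## 2. Sharp bounds for a fixed penalty

### 2.1. Known bounds

Without a penalty, Pinelis (1994) [15] proved a $\chi^2$ type bound under symmetry. Bertail et al. (2008) [2] treated general distributions with finite kurtosis when $q<n$. Precise moderate deviations are available in fixed dimension; see Jing et al. (2026) [8].

Let $\Theta_1,\Theta_2,\Theta_\infty$ be the trace, the Frobenius norm and the operator norm of $S_n^2(S_n^2+\rho I_q)^{-1}$. For symmetric distributions, Theorem 2 of [7] states that
$$\mathbb P\big(T_n^2(\rho)\ge\Theta_1+2\Theta_2\sqrt t+2\Theta_\infty t\big)\le3824\,e^{-t}.\tag{2}$$

For general distributions, [7] considers $q\ge n$ and the following assumptions, in which $\zeta_1,\dots,\zeta_q$ are the coordinates of $Z$ in an orthonormal eigenbasis of $S^2$.

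- $(A_1)$ $q/n\le K_1$.
- $(A_2)$ $q^{-1}\sum_j\mathbb E\zeta_j^8\le K_2$.
- $(A_3)$ The eigenvalues of $S^2$ lie in $(1/K_3,K_3)$.
- $(A_4)$ The average of $\mathrm{Cov}(\zeta_i\zeta_j,\zeta_k\zeta_l)^2$ over distinct $i,j,k,l$ is at most $K_4n/q^2$.

Theorem 3 of [7] bounds the tail beyond $2n(1+a)$, with $\kappa=K_3$ and the oracle penalty of Ledoit and Wolf (2004) [10]. Theorem 4 of [7] is the analogue for the estimated penalty. However, $S_n^2\succeq\bar Z_n\bar Z_n'$ implies
$$T_n^2(\rho)\le n\,\frac{\|\bar Z_n\|^2}{\|\bar Z_n\|^2+\rho}<n.\tag{3}$$
The events in these two theorems are therefore empty, and the relevant levels lie below $n$. By Jensen's inequality, (3) also gives $\mathbb ET_n^2(\rho)\le nq/(q+\lambda)$. This turns out not to be sharp.

We shall reduce the problem to bounding one entry of the resolvent of a sample covariance matrix. Mourtada and Rosasco (2022) [14] bound expected resolvents for bounded vectors, up to a multiplicative factor. Mourtada (2022) [13] shows that the Gaussian design is nearly the most favorable one for least squares, whereas we need the least favorable distribution.

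The closest extremal result that we know is that of Berend and Kontorovich (2012) [1]. On a set with at least $n$ points, the uniform distribution maximizes the expected mass missed by $n$ observations. This corresponds to $\rho\to0$ in our problem, restricted to distributions with affinely independent atoms.

### 2.2. An upper bound for general distributions

**Theorem 1.** *Let $q\ge n\ge1$ and $\rho>0$. For every distribution in $\mathcal P(q,\kappa)$,*
$$\mathbb ET_n^2(\rho)\le\tau_n(q)+1\tag{4}$$
*and, for every $t>0$,*
$$\mathbb P\big(T_n^2(\rho)\ge\tau_n(q)+1+C(a)\sqrt{nt}\big)\le e^{-t}.\tag{5}$$
*One may take $C(a)=5a^3\Gamma(a)^2$, where $\Gamma(a)=\sum_{k\ge0}(13a^{9/8})^k(k!)^{-1/8}$.*

**Remark:** This value of $C(a)$ is far too large for numerical use. Its purpose is to be free of $n$, of $q$ and of the distribution. If $\mathbb Ef(Z)^4\le M^2(\mathbb Ef(Z)^2)^2$ for every affine function $f$, then $C(a)$ can be replaced by $2Ma^2$.

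### 2.3. A matching lower bound

The *simplex distribution* is the uniform distribution on the $q+1$ vertices of a regular simplex centered at the origin of $\mathbb R^q$, scaled so that $S^2=\kappa I_q$.

In asymptotic statements, $\rho$ and $\kappa$ are fixed, $n\to\infty$ and $q/n\to c\in(0,\infty)$. Put
$$r=\frac\rho\kappa,\qquad\phi=\mathbb E\,\frac1{r+cN},\qquad N\sim\mathrm{Poisson}(1/c).$$
The Poisson limit of the binomial distribution gives
$$\tau_n(q)/n\longrightarrow1+r-1/\phi.\tag{6}$$

**Theorem 2.** *Let $Z$ have the simplex distribution, with $q\ge n$.*

*(i) We have $\tau_n(q)-a^2/4\le\mathbb ET_n^2(\rho)\le\tau_n(q)$. Consequently,*
$$\tau_n(q)-\frac{a^2}4\ \le\ \sup_{\mathcal P(q,\kappa)}\mathbb ET_n^2(\rho)\ \le\ \tau_n(q)+1 .$$

*(ii) If $q/n\to c\in[1,\infty)$, then $(T_n^2(\rho)-\tau_n(q))/\sqrt n$ converges in distribution to a centered normal variable with positive variance.*

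*(iii) If $q+1\ge8$ is a power of 2 and $q\le K_1n$, then $(A_1)$ to $(A_4)$ hold in a suitable eigenbasis, with $K_2=\kappa^4$, any $K_3>\max(\kappa,1/\kappa)$, and $K_4=2\kappa^4K_1$.*

By (ii), the threshold in (5) is optimal when $q/n\to c\in[1,\infty)$, and so is the order $\sqrt{nt}$ of the deviation. By (iii), adding $(A_1)$ to $(A_4)$ with these constants does not change this.

**Remark:** For $Z\sim N(0,\kappa I_q)$, the limit of $T_n^2(\rho)/n$ has the form (6), with the law of $cN$ replaced by the Marchenko–Pastur law (see [3]). The levels compare as follows for $q=n$, $\rho=\kappa$ and large $n$.

| Quantity | Value |
|---|---|
| Start of the bound in Theorem 3 of [7], for $a=2$ | $6n$ |
| Bound on the mean obtained from (3) | $0.5\,n$ |
| Sharp threshold $\tau_n(q)$ | $\frac{e-2}{e-1}\,n\approx0.418\,n$ |
| Gaussian observations | $\frac{3-\sqrt5}2\,n\approx0.382\,n$ |

### 2.4. Two restrictions that cannot be removed

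One might hope that (2) holds without symmetry under $(A_1)$ to $(A_4)$, perhaps with other constants. The simplex shows that its centering is then wrong at first order.

**Proposition 1.** *For the simplex distribution and $q/n\to c\in[1,\infty)$,*
$$\frac{T_n^2(\rho)-\Theta_1}n\longrightarrow1-\frac{(1-r\phi)(1+c\phi)}{\phi}>0\quad\text{in probability.}$$
*In particular, the probability on the left of (2) tends to 1 whenever $t=o(n)$.*

The condition $q\ge n$ in Theorem 1 is also asymptotically necessary if all penalties are to be covered.

**Proposition 2.** *Let $q/n\to c\in(0,1)$. If $r$ is small enough, there are $\epsilon>0$ and distributions in $\mathcal P(q,\kappa)$ for which $\mathbb P(T_n^2(\rho)\ge\tau_n(q)+\epsilon n)\to1$.*

## 3. Inequality with an estimated penalty

In this section we write $\tau_n(q,\rho)$ for (1).

**Theorem 3.** *Let $q\ge n$, $\rho_0>0$ and $a_0=1+\kappa/\rho_0$. Let $\hat\rho\ge\rho_0$ be any finite statistic. For every distribution in $\mathcal P(q,\kappa)$ and every $t>0$,*
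$$\mathbb P\Big(T_n^2(\hat\rho)\ge\tau_n(q,\hat\rho)+2+C(a_0)\sqrt{n(t+\log n)}\Big)\le e^{-t}.$$

This applies to the Ledoit–Wolf estimate truncated to a compact interval of $(0,\infty)$. It requires no consistency of $\hat\rho$, and it has no remainder of order $1/n$, unlike Theorem 4 of [7].

Our optimality statements concern a fixed penalty and the class $\mathcal P(q,\kappa)$. We do not claim that the threshold is sharp for a particular rule $\hat\rho$, or for a prescribed covariance matrix other than $\kappa I_q$.

## 4. Appendix

We first bound $T_n^2(\rho)$ by a resolvent entry. We then bound this entry by a matrix continued fraction, with one level for each degree of the Hoeffding decomposition. Estimating a resolvent degree by degree is an idea familiar from Landim et al. (2004) [9]. Here the matrix fraction is compared with a scalar one through Hölder's inequality, with a different exponent at each level. A coupling finally gives the tail bound.

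Throughout, $L=n+\lambda=a\lambda$ and $n_k=n-k$.

### 4.1. A variational formula

Let $X\in\mathbb R^p$, with $p\le q+1$, have as coordinates an $L^2$-orthonormal basis of the affine functions of $Z$, the first coordinate being 1. Then $\mathbb EXX'=I_p$. Define $X_i$ from $Z_i$ in the same way.

Let $P$ be the law of $X$ and write $Pg=\int g\,dP$. If $g$ is random, $P$ integrates only its argument. We identify a vector $f\in\mathbb R^p$ with the function $x\mapsto f'x$, so that $Pf^2=\|f\|^2$. Put
$$Y=\max_{f\in\mathbb R^p}\Big\{2Pf-\lambda Pf^2-\sum_{i=1}^nf(X_i)^2\Big\}=\Big[\Big(\lambda I_p+\sum_{i=1}^nX_iX_i'\Big)^{-1}\Big]_{11}.\tag{7}$$
We have $1/L\le Y\le1/\lambda$, the lower bound coming from $f\equiv1/L$. The maximizer has norm at most $1/\lambda$.

**Lemma 1.** *We have $T_n^2(\rho)\le L-1/Y$, with equality if $S^2=\kappa I_q$.*

*Proof.* Write
$$T_n^2(\rho)=n-\min_{v\in\mathbb R^q}\Big\{\sum_i(1-v'Z_i)^2+n\rho\|v\|^2\Big\}.$$
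The functions $1-v'Z$ are exactly the $f\in\mathbb R^p$ with $Pf=1$. For such a function, $n\rho\|v\|^2\ge\lambda v'S^2v=\lambda(Pf^2-1)$, with equality if $S^2=\kappa I_q$. By homogeneity in (7), the minimum of $\sum_if(X_i)^2+\lambda Pf^2$ under $Pf=1$ is $1/Y$. □

### 4.2. A scalar continued fraction

Fix a real number $d>0$. Put $y_n=1/\lambda$ and $\omega_n=\gamma_n=0$. For $k=n-1,\dots,0$, define
$$h_k=(k+1)d\,y_{k+1},\qquad y_k=\Big(\lambda+\frac{n_k}{1+h_k}\Big)^{-1},\qquad\omega_k=1-\lambda y_k,\qquad\gamma_k=\omega_k(1+\gamma_{k+1}).$$
Note that
$$\omega_k=\frac{n_k}{n_k+\lambda(1+h_k)}.\tag{8}$$
For $k<n$ and $\xi\ge0$, let
$$G_k(\xi)=\frac1{y_k}\Big(\lambda+\frac{n_k}{1+h_k\xi}\Big)^{-1}.$$
Direct computation gives
$$G_k(1)=1,\qquad G_k'(1)=\frac{\omega_kh_k}{1+h_k},\qquad G_k(0)=\frac1{1+\omega_kh_k}.\tag{9}$$
Formula (1) also defines $\tau_n(d)$ for real $d>0$.

**Lemma 2.** *We have $\tau_n(d)=L-1/y_0\in(0,n)$ and, for $0\le k\le n$,*
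$$(\lambda+d+1)\gamma_k+kd\,\omega_k=n_k.\tag{10}$$
*Moreover, $\tau_n(q+1)\le\tau_n(q)+1$ for $q\ge n$.*

*Proof.* The first identity is a case of the classical link between birth and death processes and continued fractions [5]. Consider $n$ independent Markov chains on $\{0,1\}$, jumping up at rate 1 and down at rate $d$. Started from 0, their sum is 0 at time $s$ with probability
$$\Big(\frac{d+e^{-(d+1)s}}{d+1}\Big)^n=\mathbb Ee^{-s(d+1)B},\qquad B\sim\mathrm{Bin}\Big(n,\frac1{d+1}\Big).$$
Let $g_k$ be the Laplace transform at $\lambda$ of the probability that the sum is 0, starting from $k$. Then $g_0=\mathbb E(\lambda+(d+1)B)^{-1}$, and the backward equation reads
$$\lambda g_k+n_k(g_k-g_{k+1})+kd(g_k-g_{k-1})=\mathbf 1_{k=0}.$$
Solving it downward from $k=n$ gives $g_k-g_{k+1}=g_k/(1+h_k)$ for $k<n$, and finally $g_0=y_0$. Hence $\tau_n(d)=L-1/y_0=nh_0/(1+h_0)$.

Identity (10) holds for $k=n$. Suppose that it holds for $k+1$. Using $\lambda h_k=(k+1)d(1-\omega_{k+1})$ and (8),
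$$(\lambda+d+1)\gamma_k=\omega_k\big(\lambda+d+n_k-(k+1)d\,\omega_{k+1}\big)=\omega_k(\lambda+n_k+\lambda h_k-kd)=n_k-kd\,\omega_k .$$

Finally, the derivatives $\eta_k=\partial\log y_k/\partial\log d$ satisfy $\eta_n=0$ and $\eta_k=G_k'(1)(1+\eta_{k+1})$. By (9), $0\le\eta_k\le\gamma_k$. For $d\ge n$, identity (10) then gives
$$\tau_n'(d)=\frac{\eta_0}{d\,y_0}\le\frac{nL}{d(\lambda+d+1)}\le1.\qquad\square$$

**Lemma 3.** *Let $d\ge n$ and $1\le k<n$. Then $\gamma_k\le n/(kd)$ and $(1+h_k)^{\gamma_k}\le1+\omega_kh_k$.*

*Proof.* Put $b=\lambda/d$. By (10), for $1\le k<n$,
$$\gamma_k\Big(b+1+\frac k{1+\gamma_{k+1}}\Big)\le\frac nd\le1.\tag{11}$$
If $\gamma_{k+1}\le1/k$, the bracket is at least $b+k$. Downward induction therefore gives $\gamma_k\le n/(d(b+k))$, which proves the first claim. Since $\omega_k\le\gamma_k$, (10) also gives $\omega_k\le1/(b+k+1)$. Both bounds hold for $k=n$ as well.

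Put $m=b+2$. We need three estimates.

First, $\gamma_{k+1}\le1/m$, so (11) gives $1/\gamma_k\ge m-1+m/(m+1)$. Thus
$$1-\gamma_k\ge\frac{m^2-2}{m^2+m-1}.$$

Second, $h_k=(k+1)(1-\omega_{k+1})/b\ge2(b+2)/(b(b+3))$. Using $\log(1+1/x)\ge1/(x+1/2)$,
$$\log(1+h_k)\ge\log\frac{(b+1)(b+4)}{b(b+3)}\ge\frac1{m-3/2}+\frac1{m+3/2}\ge\frac{2m}{m^2-2}.$$

Third, $\gamma_{k+1}\le1/(m+1/2)$. This is trivial if $k+1=n$. Otherwise it follows from (11) at index $k+1$, because $\gamma_{k+2}\le1/3$. The trapezoid bound for the integral of $1/x$ yields
$$\log(1+\gamma_{k+1})\le\frac12\Big(\frac1{m+1/2}+\frac1{m+3/2}\Big)=\frac{m+1}{m^2+2m+3/4}\le\frac m{m^2+m-1}.$$

Together, these estimates give $(1+h_k)^{(1-\gamma_k)/2}\ge1+\gamma_{k+1}$. Write $1+h_k=e^{2z}$. Since $\sinh(\gamma_kz)\le\gamma_k\sinh z$,
$$\frac{(1+h_k)^{\gamma_k}-1}{h_k}=e^{-(1-\gamma_k)z}\,\frac{\sinh(\gamma_kz)}{\sinh z}\le\frac{\gamma_k}{1+\gamma_{k+1}}=\omega_k.\qquad\square$$

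**Lemma 4.** *Let $d\ge n$ and $\alpha_k=1/(1+\gamma_{k+1})$. For every $\xi\ge0$,*
$$G_k(\xi)^{1/\gamma_k}\le\frac{1+h_k\xi^{\alpha_k}}{1+h_k}\quad(1\le k<n),\qquad G_0(\xi)\le1+\frac{G_0'(1)}{\alpha_0}(\xi^{\alpha_0}-1).$$

*Proof.* Each $G_k(\xi)$ is a positive multiple of $(1+c_1\xi)/(1+c_2\xi)$, with $c_1>c_2>0$. For $\beta>0$ and $0<\alpha\le1$, consider $\Psi(z)=G_k(z^{1/\alpha})^\beta$. With $\xi=z^{1/\alpha}$, the derivative $\Psi'(z)$ is a positive multiple of
$$\xi^{1-\alpha}(1+c_1\xi)^{\beta-1}(1+c_2\xi)^{-\beta-1}.$$
Hence $\Psi''(z)$ has the sign of
$$1-\alpha+(\beta-1)\frac{c_1\xi}{1+c_1\xi}-(\beta+1)\frac{c_2\xi}{1+c_2\xi}.$$
After clearing denominators, this is a quadratic with nonnegative constant term and negative leading coefficient. So, for some $z_0\ge0$, $\Psi$ is strictly convex on $[0,z_0]$ and concave on $[z_0,\infty)$.

Let $\ell$ be the tangent to $\Psi$ at 1, and suppose that $\Psi(0)\le\ell(0)$. Strict convexity forces $z_0<1$. Then $\Psi\le\ell$ on $[z_0,\infty)$ by concavity, and on $[0,z_0]$ by convexity.

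By (9), both claimed inequalities have the form $\Psi\le\ell$, with $\alpha=\alpha_k$ and $\beta=1/\gamma_k$ or $\beta=1$. It is thus enough to check them at $\xi=0$. For $k\ge1$, this is Lemma 3. For $k=0$, the condition is
$$1+\gamma_1\le\frac{1+h_0}{1+\omega_0h_0}=1+\frac{d-d\omega_1}{\lambda+n}.$$
It holds because $\gamma_1=(n-1-d\omega_1)/(\lambda+d+1)$, by (10). □

### 4.3. A matrix continued fraction

From now on $d=q+1$, with $q\ge n$ until the proof of Proposition 2. We define functions $u_k:\mathbb R^p\to[1/L,1/\lambda]$ by downward recursion, together with the matrices
$$R_k=\big(P[xx'/u_k(x)]\big)^{-1}.$$
Put $u_n=1/\lambda$ and, for $k<n$,
$$u_k(x)=\max\Big\{\Big(\lambda+\frac{n_k}{1+(k+1)x'R_{k+1}x}\Big)^{-1},\ \underline u_k\Big\}.$$
Here $\underline u_0=0$ and $\underline u_k=y_k(1+h_k)^{-\gamma_k}$ for $k\ge1$. These lower truncations are needed only for the tail bound.

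For $k<n$, define $\theta_k$ by $1/u_k=\lambda+n_k\theta_k$. Then
$$0<\theta_k(x)\le\frac1{1+(k+1)x'R_{k+1}x}.\tag{12}$$
Put $\vartheta(x)=(1+\|x\|^2/L)^{-1}$. Since $I_p/L\preceq R_k\preceq I_p/\lambda$, we have
$$\theta_k\le\vartheta\le1,\qquad\theta_k(x)\|x\|^2\le\frac L{k+1},\qquad\vartheta(x)\|x\|^2\le L.\tag{13}$$

**Lemma 5.** *We have $Pu_0\le y_0$, and $n_k\theta_k\le4L\sqrt{a/(k+1)}$ for $0\le k<n$.*

*Proof.* The dimension enters through the identity
$$P\big[x'R_kx/u_k\big]=\mathrm{Tr}(R_kR_k^{-1})=p\le d.\tag{14}$$
Put
$$\xi_k(x)=\frac{(k+1)x'R_{k+1}x}{h_k}=\frac{x'R_{k+1}x}{d\,u_{k+1}(x)}\cdot\frac{u_{k+1}(x)}{y_{k+1}} .$$
We show by downward induction that $P\xi_k^{\alpha_k}\le1$. For $k=n-1$, this is (14). Assume it for some $k\ge1$. Lemma 4 gives
$$(u_k/y_k)^{1/\gamma_k}=\max\Big\{G_k(\xi_k)^{1/\gamma_k},\frac1{1+h_k}\Big\}\le\frac{1+h_k\xi_k^{\alpha_k}}{1+h_k},$$
so that $P[(u_k/y_k)^{1/\gamma_k}]\le1$. Since $\alpha_{k-1}/(1-\alpha_{k-1})=1/\gamma_k$, Hölder's inequality and (14) yield
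$$P\xi_{k-1}^{\alpha_{k-1}}\le\Big(P\Big[\frac{x'R_kx}{d\,u_k}\Big]\Big)^{\alpha_{k-1}}\Big(P\big[(u_k/y_k)^{1/\gamma_k}\big]\Big)^{1-\alpha_{k-1}}\le1 .$$
The second inequality of Lemma 4 now gives $Pu_0=y_0P[G_0(\xi_0)]\le y_0$.

The bound on $n_k\theta_k$ is clear for $k=0$. For $k\ge1$, put $z=kd/n\ge k$. We have $\omega_k\le\gamma_k\le1/z$ by Lemma 3, and $1+h_k\le1+2kd/\lambda\le2az$. Using $u_k\ge\underline u_k$,
$$\frac{n_k\theta_k}L\le n_k\theta_ku_k=1-\lambda u_k\le\omega_k+\gamma_k\log(1+h_k)\le\frac{1+\log(2az)}z\le\sqrt{\frac{8a}k}.$$
The last step uses $1+\log x\le2\sqrt x$. To conclude, note that $8/k\le16/(k+1)$. □

### 4.4. Construction of weights

**Lemma 6.** *There are real weights $w_1,\dots,w_n$ and a function $F$, all depending on $X_1,\dots,X_n$, such that*
$$Pf=\sum_{i=1}^nw_if(X_i)+\lambda P[fF]\quad\text{for every }f\in\mathbb R^p,\tag{15}$$
$$\mathbb E\Big[\sum_{i=1}^nw_i^2+\lambda PF^2\Big]\le y_0,\tag{16}$$
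$$\mathbb E\big[w_i^4/\vartheta(X_i)^2\big]\le(\Gamma(a)/\lambda)^4,\qquad\mathbb E\,P[\vartheta^2F^4]\le(\Gamma(a)/\lambda)^4.\tag{17}$$

*Proof.* For $1\le j\le n$ and a bounded or linear function $g$, define the vector
$$D_j(x)g=R_j\Big(\int\theta_{j-1}(z)g(z)z\,P(dz)-\theta_{j-1}(x)g(x)x\Big).$$
It is again regarded as a linear function. The map $g\mapsto D_j(x)g$ is linear, and $\mathbb ED_j(X)g=0$. For distinct indices $i_1,\dots,i_k$, put
$$V_k(i_1,\dots,i_k)=D_k(X_{i_k})\cdots D_1(X_{i_1})u_0 .$$
These vectors are bounded, by (13). Let $U_k$ be their sum over all ordered $k$-tuples of distinct indices, and let $U_k^{(i)}$ be the sum over the tuples avoiding $i$. Set $V_0=U_0=U_0^{(i)}=u_0$, and abbreviate $V_k=V_k(1,\dots,k)$. We take
$$w_i=\sum_{k=0}^{n-1}\theta_k(X_i)\,U_k^{(i)}(X_i),\qquad F=\sum_{k=0}^nU_k .$$

**Proof of (15).** For vectors $f$ and $v$, we have $P[fv/u_j]=f'R_j^{-1}v$. Also $U_{k+1}=\sum_iD_{k+1}(X_i)U_k^{(i)}$ and $\sum_iU_k^{(i)}=n_kU_k$. Therefore
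$$\begin{aligned}\sum_i\theta_k(X_i)U_k^{(i)}(X_i)f(X_i)&=n_kP[\theta_kfU_k]-P[fU_{k+1}/u_{k+1}]\\&=P[fU_k/u_k]-P[fU_{k+1}/u_{k+1}]-\lambda P[fU_k].\end{aligned}$$
Sum over $k<n$, using $U_0/u_0=1$ and $1/u_n=\lambda$.

**Proof of (16).** Each $V_k(i_1,\dots,i_k)$ is centered in each of its $k$ observations. Terms with different index sets are thus orthogonal. We apply the Cauchy–Schwarz inequality to the $k!$ orderings of each set. With $\nu_k=k!\,n_0\cdots n_{k-1}$ and $\nu_0=1$, this gives, for every $x$,
$$\mathbb EU_k(x)^2\le\nu_k\,\mathbb EV_k(x)^2,\qquad\mathbb EU_k^{(i)}(x)^2\le\frac{n_k}n\,\nu_k\,\mathbb EV_k(x)^2 .$$
Since $U_k^{(i)}$ is independent of $X_i$, the left side of (16) is at most
$$\sum_{k=0}^{n-1}\nu_k\,\mathbb E\,P[(\lambda+n_k\theta_k^2)V_k^2]+\lambda\nu_n\,\mathbb E\,PV_n^2.\tag{18}$$
Put $E_k=\nu_k\,\mathbb E\,P[V_k^2/u_k]$. Bounding a variance by a second moment and using (12),
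$$\mathbb E\big[V_{k+1}'R_{k+1}^{-1}V_{k+1}\big]\le\mathbb E\,P\big[\theta_k^2V_k^2\,x'R_{k+1}x\big]\le\frac1{k+1}\,\mathbb E\,P[\theta_k(1-\theta_k)V_k^2].$$
As $\nu_{k+1}=(k+1)n_k\nu_k$, the $k$-th term of the sum in (18) is at most $E_k-E_{k+1}$. The last term of (18) is $E_n$. So (18) is at most $E_0=Pu_0$, and Lemma 5 applies.

**Proof of (17).** It suffices to show that $U=U_k$ and $U=U_k^{(i)}$ satisfy
$$\mathbb E\,P[\vartheta U^4]\le\lambda^{-4}(13a^{9/8})^{4k}(k!)^{-1/2}.\tag{19}$$
Indeed, (17) then follows from Minkowski's inequality and $\theta_k\le\vartheta\le1$. The case $k=0$ is clear.

For $k\ge1$, we use the standard decoupling by random blocks (see [4]). Let $n'\in\{n-1,n\}$ be the number of available indices, with $k\le n'$. Put $m=\lfloor n'/k\rfloor$, so that $n\le2km$. Choose disjoint blocks $I_1,\dots,I_k$ of $m$ available indices, uniformly at random, and set
$$W_0=u_0,\qquad W_j=\frac{n_{j-1}}m\sum_{l\in I_j}D_j(X_l)W_{j-1}.$$
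Then $U$ is the average of $W_k$ over the choice of the blocks, multiplied by 1 or by $n_k/n$. By convexity, it is enough to prove (19) for $W_k$ with fixed blocks.

Fix $j\le k$ and condition on $g=W_{j-1}$, which is independent of the observations in $I_j$. Write $\theta=\theta_{j-1}$ and $R=R_j$. For fixed $x$, put $\chi=\theta(X)g(X)\,x'RX$. The fourth moment of a centered i.i.d. sum satisfies
$$\mathbb EW_j(x)^4\le n_{j-1}^4\Big(\frac{3(\mathbb E\chi^2)^2}{m^2}+\frac{16\,\mathbb E\chi^4}{m^3}\Big).$$
By the Cauchy–Schwarz inequality and $\mathbb EXX'=I_p$,
$$(\mathbb E\chi^2)^2\le\frac{\|x\|^2}{\lambda^2}\,\mathbb E\big[\theta^4g^4(x'RX)^2\big],\qquad\mathbb E\chi^4\le\frac{\|x\|^2}{\lambda^2}\,\mathbb E\big[\theta^4g^4\|X\|^2(x'RX)^2\big],$$
where $\theta$ and $g$ are evaluated at $X$.

Let $\beta\ge0$ be a function with $\beta(x)\|x\|^2\le L_\beta$. Multiply by $\beta(x)$ and integrate in $x$, using $\int(x'RX)^2P(dx)\le\|X\|^2/\lambda^2$ and (13). We obtain
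$$\mathbb E\,P[\beta W_j^4]\le\frac{L_\beta\,n_{j-1}^4}{\lambda^4}\Big(\frac{3L}{jm^2}+\frac{16L^2}{j^2m^3}\Big)P[\theta^2g^4].$$
Since $n_{j-1}\le\min(L,2km)$, the product of $n_{j-1}^3$ and the bracket is at most $140L^2k^3/j^2$. Lemma 5 gives $n_{j-1}\theta\le4L\sqrt{a/j}$. Removing the conditioning,
$$\mathbb E\,P[\beta W_j^4]\le\frac{jL_\beta}L\cdot560\,a^{9/2}\,\frac{k^3}{j^{7/2}}\;\mathbb E\,P[\theta_{j-1}W_{j-1}^4].$$
For $j<k$, take $\beta=\theta_j$ and $L_\beta=L/j$. For $j=k$, take $\beta=\vartheta$ and $L_\beta=L$. Iterating, and using $k^k/k!\le e^k$,
$$\mathbb E\,P[\vartheta W_k^4]\le\lambda^{-4}\,k\,(560e^3a^{9/2})^k(k!)^{-1/2}.$$
This implies (19), because $k\le2^k$ and $1120e^3<13^4$. □

### 4.5. Proof of Theorem 1

By (15), every $f\in\mathbb R^p$ satisfies
$$2Pf-\lambda Pf^2=2\sum_iw_if(X_i)+\lambda PF^2-\lambda P(f-F)^2.\tag{20}$$
Hence $Y\le\sum_iw_i^2+\lambda PF^2$, and $\mathbb EY\le y_0$ by (16). Lemma 1, Jensen's inequality and Lemma 2 give
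$$\mathbb ET_n^2(\rho)\le L-1/y_0=\tau_n(q+1)\le\tau_n(q)+1 .$$
This is (4). For (5), we adapt the coupling method of Marton (1996) [12].

**The tilted distribution.** Fix $s>0$. Let $Q$ have density proportional to $\exp(s\lambda^2Y)$ with respect to $P^{\otimes n}$. Let $\psi_i$ be the conditional density under $Q$ of the $i$-th observation given the previous ones, with respect to $P$.

Let $Y_{-i}$ be the maximum (7) without the $i$-th observation, and let $f_{-i}$ be its maximizer. Then $Y_{-i}-f_{-i}(X_i)^2\le Y\le Y_{-i}$ and $Pf_{-i}^2\le\lambda^{-2}$. Writing $\mathbb E_i$ for integration in $X_i$, we get $\lambda^2Y\le\lambda^2\mathbb E_iY+1$. By Jensen's inequality, $e^{s\lambda^2Y}\le e^s\,\mathbb E_ie^{s\lambda^2Y}$. Integrating the later observations shows that $\psi_i\le e^s$.

**The coupling.** We construct $\tilde X_1,\dots,\tilde X_n$ and a set of indices $J$ recursively. At step $i$, evaluate $\psi_i$ given $\tilde X_1,\dots,\tilde X_{i-1}$, and put $\pi_i=1-e^{-s}\psi_i\in[0,1]$. With probability $\pi_i(X_i)$, put $i$ in $J$ and draw $\tilde X_i$ afresh from $\psi_iP$. Otherwise, set $\tilde X_i=X_i$.

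Given the first $i-1$ steps, the event $i\in J$ and the pair $(X_i,\tilde X_i)$ have joint law $\pi_i(x)P(dx)\,\psi_i(\tilde x)P(d\tilde x)$. The event $i\notin J$ and $\tilde X_i$ have joint law $e^{-s}\psi_iP$. It follows that $(\tilde X_i)_i$ has law $Q$.

Let $W\ge0$ depend only on $(X_j)_j$, and let the function $g\ge0$ depend only on $(\tilde X_j)_j$. Then
$$\mathbb E[\mathbf 1_{i\in J}W]=\mathbb E[\pi_i(X_i)W],\qquad\mathbb E[\mathbf 1_{i\in J}\,g(X_i)]=\mathbb E\,P[\pi_ig].\tag{21}$$
The second identity uses the product form above and the fact that later steps depend on the past only through the $\tilde X_j$.

Put $\delta_i^2=\mathbb E\pi_i(X_i)^2=\mathbb E\,P\pi_i^2$ and $H_i=\mathbb E\,P[\psi_i\log\psi_i]$. On $[0,e^s]$ we have $(z-1)^2\le2e^s(z\log z-z+1)$. Therefore
$$\delta_i^2=(1-e^{-s})^2+e^{-2s}\,\mathbb E\,P(\psi_i-1)^2\le s^2+2H_i.\tag{22}$$

**The mean under $Q$.** Let $\tilde Y$ and $\tilde f$ be the maximum and the maximizer in (7) for the sample $(\tilde X_i)_i$. Apply (20) to $\tilde f$, with the weights of the original sample. For $i\notin J$, we have $2w_i\tilde f(X_i)-\tilde f(\tilde X_i)^2\le w_i^2$. Thus
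$$\tilde Y\le\sum_iw_i^2+\lambda PF^2-\lambda P(\tilde f-F)^2+\sum_{i\in J}2w_i\tilde f(X_i).\tag{23}$$
In the last sum, use
$$2w_i\tilde f(X_i)\le\frac{2a\,w_i^2}{\vartheta(X_i)}+\frac{(\vartheta\tilde f^2)(X_i)}{2a}.$$
Write $\Gamma=\Gamma(a)$. By (21), (17) and the Cauchy–Schwarz inequality,
$$\mathbb E\Big[\mathbf 1_{i\in J}\frac{w_i^2}{\vartheta(X_i)}\Big]\le\frac{\delta_i\Gamma^2}{\lambda^2}$$
and
$$\mathbb E\big[\mathbf 1_{i\in J}(\vartheta\tilde f^2)(X_i)\big]\le2\,\mathbb E\,P(\tilde f-F)^2+2\,\mathbb E\,P[\pi_i\vartheta F^2]\le2\,\mathbb E\,P(\tilde f-F)^2+\frac{2\delta_i\Gamma^2}{\lambda^2}.$$
Since $n/a\le\lambda$, the terms in $P(\tilde f-F)^2$ are absorbed by the negative term in (23). With (16), we conclude that
$$\lambda^2(\mathbb E\tilde Y-y_0)\le K\sum_i\delta_i,\qquad K=3a\Gamma^2.\tag{24}$$

**Conclusion.** By the chain rule, $\sum_iH_i$ is the relative entropy of $Q$ with respect to $P^{\otimes n}$. Using (24), the inequality $sK\delta_i\le(s^2K^2+\delta_i^2)/2$ and (22),
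$$\log\mathbb Ee^{s\lambda^2(Y-y_0)}=s\lambda^2(\mathbb E\tilde Y-y_0)-\sum_iH_i\le\frac{n(K^2+1)s^2}2 .$$
This holds for every $s>0$, so Chernoff's bound gives
$$\mathbb P\big(\lambda^2(Y-y_0)\ge\sqrt{2(K^2+1)nt}\big)\le e^{-t}.$$
Both $Y$ and $y_0$ are at least $1/L$. Lemmas 1 and 2 therefore give
$$T_n^2(\rho)-\tau_n(q)-1\le\frac{Y-y_0}{Yy_0}\le a^2\lambda^2(Y-y_0)_+ .$$
As $a^2\sqrt{2(K^2+1)}\le5a^3\Gamma^2$, inequality (5) follows. □

For the remark after Theorem 1, use instead $\tilde Y\le Y+\sum_{i\in J}\tilde f(X_i)^2$. The fourth moment condition gives $P\tilde f^4\le M^2/\lambda^4$. By (21), inequality (24) then holds with $K=M$, and $\sqrt{2(M^2+1)}\le2M$ because $M\ge1$.

### 4.6. Proofs of Theorem 2 and of Propositions 1 and 2

Suppose that $Z$ is centered, has covariance $\kappa I_q$, and has exactly $d=q+1$ atoms, with masses $p_j$. Every function on its support is then affine. If $N_j$ counts the observations at atom $j$, the maximum (7) splits over the atoms. With Lemma 1, this gives
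$$T_n^2(\rho)=L-\frac1Y,\qquad Y=\sum_{j=1}^d\frac{p_j^2}{\lambda p_j+N_j}.\tag{25}$$

*Proof of Theorem 2.* (i) Here $Y=d^{-1}\sum_j(\lambda+dN_j)^{-1}$, so that $\tau_n(q)=L-1/\mathbb EY$. When one observation varies, $Y$ stays in an interval of length at most $1/(\lambda(\lambda+d))\le1/(\lambda L)$. The Efron–Stein inequality gives $\mathrm{Var}\,Y\le n/(4\lambda^2L^2)$. Hence
$$0\le\tau_n(q)-\mathbb ET_n^2(\rho)=\mathbb E\,\frac{(Y-\mathbb EY)^2}{Y(\mathbb EY)^2}\le L^3\,\mathrm{Var}\,Y\le\frac{a^2}4 .$$
The upper bound on the supremum is (4).

(ii) We use the central limit theorem of Holst (1972) [6]. If $n$ balls fall independently into $d$ equiprobable cells, $d/n\to c\in(0,\infty)$ and $g$ is bounded, then $d^{-1/2}\sum_j(g(N_j)-\mathbb Eg(N_j))$ is asymptotically centered normal, with variance
$$\mathrm{Var}\,g(N)-c\,\mathrm{Cov}(g(N),N)^2,\qquad N\sim\mathrm{Poisson}(1/c).$$
This variance is positive when $g$ is not affine.

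We have $nY=d^{-1}\sum_jg_n(N_j)$, where $g_n(k)=(r+kd/n)^{-1}$ converges uniformly to $g(k)=(r+ck)^{-1}$. By the Efron–Stein inequality, replacing $g_n$ by $g$ does not change the limit. Thus $\sqrt n\,(nY-n\mathbb EY)$ has a nondegenerate centered normal limit. Also $n\mathbb EY\to\phi$, so $nY\to\phi$ in probability. It remains to write
$$\frac{T_n^2(\rho)-\tau_n(q)}{\sqrt n}=\frac{\sqrt n\,(nY-n\mathbb EY)}{nY\cdot n\mathbb EY}.$$

(iii) Let $d=2^m$ and let $v$ be uniform on $\mathbb F_2^m$. Put $\zeta_j=\sqrt\kappa\,(-1)^{\langle j,v\rangle}$ for $j\in\mathbb F_2^m\setminus\{0\}$. By orthogonality of characters, this vector has the simplex distribution. Assumptions $(A_1)$ to $(A_3)$ are immediate.

For distinct indices, $\mathrm{Cov}(\zeta_i\zeta_j,\zeta_k\zeta_l)=\kappa^2\mathbf 1_{i+j+k+l=0}$. Given $i,j,k$, at most one of the $q-3$ values of $l$ contributes. The average in $(A_4)$ is therefore at most $\kappa^4/(q-3)\le2\kappa^4K_1n/q^2$. □

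*Proof of Proposition 1.* The $d$ values of $X=(1,Z'/\sqrt\kappa)'$ are orthogonal, with squared norm $d$. So $\sum_iX_iX_i'$ has eigenvalues $dN_j$, and $nS_n^2/\kappa$ is a principal submatrix of it of order $d-1$. By interlacing, $\Theta_1$ is within 1 of
$$\sum_j\frac{dN_j}{\lambda+dN_j}=d(1-\lambda Y).$$
Thus $\Theta_1/n\to c(1-r\phi)$, while $T_n^2(\rho)/n\to1+r-1/\phi$. This gives the stated limit.

To see that the limit is positive, put $\xi=1/(r+cN)$. The Poisson identity $\mathbb E[cNg(N)]=\mathbb Eg(N+1)$ and strict concavity give
$$1-r\phi=\mathbb E\,\frac{cN}{r+cN}=\mathbb E\,\frac\xi{1+c\xi}<\frac\phi{1+c\phi}.$$
The last assertion follows from $\Theta_2\le\sqrt n$ and $\Theta_\infty\le1$. □

*Proof of Proposition 2.* As in [1], take $q$ atoms of mass $1/n$ and one atom of mass $1-q/n$. Place them so that $Z$ is centered with covariance $\kappa I_q$. By (25),
$$nY\ge\frac1{rn}\,\#\{j\le q:N_j=0\}.$$
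The right side has mean tending to $c/(er)$ and variance $O(1/n)$. On the other hand, $r\phi\to e^{-1/c}$ as $r\to0$, and $e^{-1/c}<c/e$ for $c<1$. So $c/(er)>\phi$ for small $r$. The claim follows from (25) and (6). □

### 4.7. Proof of Theorem 3

The function $\rho\mapsto\tau_n(q,\rho)$ is continuous, with values in $(0,n)$. For $j\in\{1,\dots,n\}$, let $\rho_j$ be the smallest $\rho\ge\rho_0$ with $\tau_n(q,\rho)\le j$, if there is one. The function $C$ is increasing. By Theorem 1 and a union bound, with probability at least $1-e^{-t}$,
$$T_n^2(\rho_j)<j+1+C(a_0)\sqrt{n(t+\log n)}\quad\text{for all such }j .$$
Take $j=\lceil\tau_n(q,\hat\rho)\rceil$. Then $\rho_j\le\hat\rho$, so $T_n^2(\hat\rho)\le T_n^2(\rho_j)$, and $j<\tau_n(q,\hat\rho)+1$. □

## References

[1] D. Berend, A. Kontorovich, The missing mass problem, Statistics & Probability Letters 82 (2012) 1102–1110.

[2] P. Bertail, E. Gautherat, H. Harari-Kermadec, Exponential bounds for multivariate self-normalized sums, Electronic Communications in Probability 13 (2008) 628–640.

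[3] L. Chen, D. Paul, R. L. Prentice, P. Wang, A regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies, Journal of the American Statistical Association 106 (2011) 1345–1360.

[4] V. H. de la Peña, E. Giné, Decoupling: From Dependence to Independence, Springer, 1999.

[5] P. Flajolet, F. Guillemin, The formal theory of birth-and-death processes, lattice path combinatorics and continued fractions, Advances in Applied Probability 32 (2000) 750–778.

[6] L. Holst, Asymptotic normality and efficiency for certain goodness-of-fit tests, Biometrika 59 (1972) 137–145.

[7] E. M. Issouani, P. Bertail, E. Gautherat, Exponential bounds for regularized Hotelling's $T_n^2$ statistic in high dimension, Journal of Multivariate Analysis (2024).

[8] B.-Y. Jing, Y. Liu, S. Wang, W. Zhou, A geometric proof of multivariate self-normalized moderate deviations via ridge regularization, arXiv:2611.05822 (2026).

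[9] C. Landim, J. Quastel, M. Salmhofer, H.-T. Yau, Superdiffusivity of asymmetric exclusion process in dimensions one and two, Communications in Mathematical Physics 244 (2004) 455–481.

[10] O. Ledoit, M. Wolf, A well-conditioned estimator for large-dimensional covariance matrices, Journal of Multivariate Analysis 88 (2004) 365–411.

[11] H. Li, A. Aue, D. Paul, J. Peng, P. Wang, An adaptable generalization of Hotelling's $T^2$ test in high dimension, The Annals of Statistics 48 (2020) 1815–1847.

[12] K. Marton, A measure concentration inequality for contracting Markov chains, Geometric and Functional Analysis 6 (1996) 556–571.

[13] J. Mourtada, Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices, The Annals of Statistics 50 (2022) 2157–2178.

[14] J. Mourtada, L. Rosasco, An elementary analysis of ridge regression with random design, arXiv:2203.08564 (2022).

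[15] I. Pinelis, Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition, The Annals of Statistics 22 (1994) 357–368.
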